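\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pop}{\beta^{\mathsf{pop}}}
\newcommand{\ols}{\beta^{\mathsf{ols}}}
\newcommand{\hols}{\hat\beta^{\mathsf{ols}}}
\newcommand{\sls}{\hat\beta^{\mathsf{sls}}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof of the Error Bound for Scaled Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scaled least squares estimator of Erdogdu, Bayati and Dicker replaces a generalized linear problem by one least squares fit and one scalar equation. Their main theorem bounds its sup-norm error by a multiple of $1/p+\sqrt{p\log(n)/n}$, for $n$ observations in dimension $p$. We give a short proof that needs neither zero-bias transformations nor concentration of the nonlinearity over a $p$-dimensional ball. The bias follows from one Taylor expansion, and the scalar equation is controlled by one integration. The proof adds no hypothesis, produces no logarithm, and allows the second derivative of the loss to be unbounded. One correction to the statement is necessary. The original argument identifies two different scaling constants, and we show by example that its coefficient of $1/p$ can be too small. We supply an explicit correction factor, and recover the original coefficient whenever the identification is valid.
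\end{abstract}

\section{Introduction}

Given a random pair $(y,x)\in\R\times\R^p$ and a smooth function $\Psi$, a generalized linear problem asks for a minimizer $\pop$ of
\begin{equation}\label{eq:risk}
R(\beta)=\E\big[\Psi(\ip{x,\beta})-y\ip{x,\beta}\big].
\end{equation}
Logistic regression is the standard example. For centered Gaussian $x$, the vector $\pop$ is typically a multiple of the ordinary least squares (OLS) vector $\ols=\E[xx^T]^{-1}\E[xy]$. Erdogdu, Bayati and Dicker \cite{EBD16} turned this fact into an algorithm: estimate $\ols$, using a subsample $S$ of the $n$ observations for the covariance, and then find the multiple by solving a scalar equation. The output is the scaled least squares (SLS) estimator $\sls$. Their main result \cite[Theorem 5.4]{EBD16} states that, for a class of sub-Gaussian designs,
\begin{equation}\label{eq:rate}
\|\sls-\pop\|_\infty\lesssim\frac1p+\sqrt{\frac{p}{\min\{n/\log n,\,|S|\}}}
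\end{equation}
with probability at least $1-5e^{-p}$.

This paper makes three contributions.
\begin{enumerate}
\item We derive the approximate proportionality of $\pop$ and $\ols$ \cite[Theorem 5.1]{EBD16}, with its original constant, from a single identity. No auxiliary random variable or coupling is constructed.

\item We prove \eqref{eq:rate} under the original hypotheses, with the same probability, and with $|S|$ in place of the minimum. The Cauchy--Schwarz inequality removes the random OLS vector from the scalar equation \emph{before} any concentration is applied to the nonlinearity. What remains is a random function of one real variable, which is bounded by the integral of its absolute derivative.

\item We close a gap in the original proof. The repair multiplies the coefficient of $1/p$ by an explicit factor $1+M$. This is the only respect in which our bound can be weaker than the printed one, and we prove that the printed statement is false without such a factor.
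\end{enumerate}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:prelim} lists the assumptions. Section \ref{sec:taylor} contains the Taylor expansion. The theorems are stated in Section \ref{sec:theory} and the counterexamples in Section \ref{sec:examples}, followed by a discussion in Section \ref{sec:discussion}. The entire proof of the main theorem consists of Section \ref{sec:taylor} and Appendix \ref{app:main}.

\subsection{Related work}\label{sec:related}

Exact proportionality is due to Brillinger \cite{Bri82} for Gaussian designs, and to Li and Duan \cite{LD89} for designs with linear conditional means. The approximate version in \cite{EBD16} rests on a conditional form of the zero-bias transformation \cite{GR97}. For independent coordinates, Goldstein and Wei \cite[Theorem 2.1]{GW16} obtain a closely related estimate, also by zero-bias couplings. We use instead the older leave-one-out expansion from Stein's method; see \cite{Ste72,CGS11}. Our other device, bounding a supremum by the integral of a derivative, is the elementary one-dimensional Sobolev inequality. Neither device is new.

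The sampling error is treated in \cite{EBD16} by bracketing over a ball in $\R^p$. The journal version \cite{EBD19} contains a logarithm-free concentration inequality over such a ball, for bounded Lipschitz functions, as quoted in \cite[Lemma 2]{WGG20}. We therefore claim no priority for removing the logarithm. Our point is that no inequality of this kind is needed. Our comparison with \cite{EBD19} rests on that quotation, and all theorem numbers and counterexamples refer to the 2016 text.

Wang et al.\ \cite{WGG20} apply the zero-bias and uniform concentration approach to a related model. Their Theorem 5 already distinguishes the two scaling constants, and assumes that the scaling function is monotone on an interval containing both. This corresponds to the first case in the proof of our Lemma \ref{lem:scales}. The second case makes the extra assumption unnecessary.

\section{Preliminaries and notation}\label{sec:prelim}

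For a real random variable $X$, write $\|X\|_{L^q}=(\E|X|^q)^{1/q}$ and $\|X\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}\|X\|_{L^q}$. For a random vector, $\|X\|_{\psi_2}=\sup_{\|v\|_2=1}\|\ip{X,v}\|_{\psi_2}$. Matrix norms are operator norms. The matrix $\Sigma=\E[xx^T]$ is invertible with smallest eigenvalue $\lambda_{\min}$, and $\rho=\|\Sigma^{1/2}\|_\infty\|\Sigma^{-1/2}\|_\infty\ge1$. We work in whitened coordinates:
\[
w=\Sigma^{-1/2}x,\qquad \theta=\Sigma^{1/2}\pop,\qquad \zeta=\Sigma^{1/2}\ols=\E[wy].
\]
Put $W=\ip{w,\theta}$ and $W_j=W-\theta_jw_j$, and define
\[
a=\E\,\Psi''(W),\qquad c_\Psi=1/a,\qquad f(c)=c\,\E\,\Psi''(c\ip{w,\zeta}),
\]
with $c_\Psi=\infty$ if $a=0$. The hypotheses below are those of \cite[Theorem 5.4]{EBD16}. As there, $\Psi$ need not be convex.
\begin{itemize}
\item[(A1)] $\E w=0$, $\|w\|_{\psi_2}\le\kappa$, and $\Psi''$ is $k$-Lipschitz.
\item[(A2)] For each $j$, $\E[w_j\mid W_j]$ and $\E[w_j^2\mid W_j]$ are constant, hence equal to $0$ and $1$. Also $\|\pop\|_\infty=\tau/(r\sqrt p)$, where $\tau=\|\pop\|_2$ and $r\in(0,1]$.
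\item[(A3)] $\|y\|_{\psi_2}\le\gamma$.
\item[(A4)] For some $\bar c,\bar\delta,\upsilon>0$, we have $f(\bar c)>1+\bar\delta\sqrt p$ and $|f'|\ge\upsilon$ on $[0,\bar c]$.
\end{itemize}
Since $f(0)=0$, (A4) gives a unique $c_*\in(0,\bar c)$ with $f(c_*)=1$. By the mean value theorem,
\begin{equation}\label{eq:slope}
\upsilon|c-c_*|\le|f(c)-1|\qquad(0\le c\le\bar c).
\end{equation}

Set $L=8k\kappa^3$. Because $\E[ww^T]=I$, we have $\E|\ip{w,v}|\le\|v\|_2$ for all $v$, and $\kappa\ge2^{-1/2}$. Moreover $1\le\E|w_j|^3\le3^{3/2}\kappa^3$, so
\begin{equation}\label{eq:L}
\tfrac32k\,\E|w_j|^3\le L,\qquad 2k\le L.
\end{equation}
The functions $\Psi,\Psi',\Psi''$ grow polynomially, so \eqref{eq:risk} may be differentiated twice under the expectation. The first- and second-order conditions at a minimizer give
\begin{equation}\label{eq:optimal}
\zeta_j=\E[w_j\Psi'(W)],\qquad \E[w_j^2\Psi''(W)]\ge0.
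\end{equation}

Finally, let $(y_i,x_i)$, $i\in[n]=\{1,\dots,n\}$, be independent copies of $(y,x)$. Let $S\subseteq[n]$ be a set of given size, chosen independently of the data, and put
\[
\hols=\Big(\frac1{|S|}\sum_{i\in S}x_ix_i^T\Big)^{-1}\frac1n\sum_{i=1}^nx_iy_i,
\qquad
\hat f(c)=\frac cn\sum_{i=1}^n\Psi''(c\ip{x_i,\hols}).
\]
The SLS estimator is $\sls=\hat c\,\hols$, where $\hat c\in[0,\bar c]$ solves $\hat f(\hat c)=1$.

\section{One Taylor expansion gives approximate proportionality}\label{sec:taylor}

For Gaussian $w$, integration by parts turns \eqref{eq:optimal} into $\zeta=a\theta$. In general, the error in each coordinate is quadratic in that coordinate of $\theta$.

\begin{proposition}\label{prop:taylor}
Under {\rm(A1)} and {\rm(A2)}, $|\zeta_j-a\theta_j|\le L\theta_j^2$ for every $j$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:taylor}]
By (A2), $\E[w_j\Psi'(W_j)]=0$ and $\E[w_j^2\Psi''(W_j)]=\E\,\Psi''(W_j)$. Together with \eqref{eq:optimal}, this gives
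\[
\zeta_j-a\theta_j
=\E\Big[w_j\big\{\Psi'(W)-\Psi'(W_j)-\theta_jw_j\Psi''(W_j)\big\}\Big]
+\theta_j\,\E\big[\Psi''(W_j)-\Psi''(W)\big].
\]
Since $W-W_j=\theta_jw_j$, the braces enclose a Taylor remainder of absolute value at most $k\theta_j^2w_j^2/2$. Hence
\[
|\zeta_j-a\theta_j|\le k\theta_j^2\big(\tfrac12\E|w_j|^3+\E|w_j|\big)\le L\theta_j^2,
\]
by $\E|w_j|\le1\le\E|w_j|^3$ and \eqref{eq:L}.
\end{proof}

When the coordinates of $\theta$ have order $p^{-1/2}$, this is the term $1/p$ in \eqref{eq:rate}.

\section{Theoretical results}\label{sec:theory}

The three results of this section are proved in Appendix \ref{app:main}. The first is Proposition \ref{prop:taylor} in the original coordinates, and coincides with \cite[Theorem 5.1]{EBD16}.

\begin{theorem}\label{thm:population}
Under {\rm(A1)} and {\rm(A2)},
\[
\Big\|\frac1{c_\Psi}\pop-\ols\Big\|_\infty\le\frac{8k\kappa^3\rho\|\Sigma^{1/2}\|_\infty(\tau/r)^2}{p}.
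\]
\end{theorem}

The second describes everything we need to know about the sample.

\begin{proposition}\label{prop:sample}
Assume {\rm(A1)} and {\rm(A3)}, fix $\bar c>0$, and put $\epsilon=\sqrt{p/|S|}$. There is a constant $C=C(\kappa,\gamma)\ge1$ such that, if $|S|\ge Cp$, then with probability at least $1-5e^{-p}$ the vector $\hols$ is well defined and
\[
\|\Sigma^{1/2}(\hols-\ols)\|_2\le C\epsilon,
\qquad
\sup_{0\le c\le\bar c}|\hat f(c)-f(c)|\le Ck\bar c^{\,2}\epsilon.
\]
\end{proposition}

Thus $\hat c$ estimates $c_*$, whereas Theorem \ref{thm:population} concerns $c_\Psi$. The proof in \cite{EBD16} writes $c_\Psi$ for both numbers (compare Theorem 5.1 and Lemma A.1 there) and treats them as equal. In general they differ, and the cost of the difference is measured by
\begin{equation}\label{eq:M}
M=\begin{cases}
0&\text{if }c_\Psi=c_*,\\[2pt]
k\|\theta\|_2\,c_\Psi/(\upsilon\bar c)&\text{if }c_\Psi\in(0,\bar c]\text{ and }c_\Psi\ne c_*,\\[2pt]
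3+1/\bar\delta&\text{if }c_\Psi\notin(0,\bar c].
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A4)}. There is a constant $\eta=\eta(\kappa,\gamma)$ such that, if $|S|\ge\eta\max\{p,\,k^2\bar c^{\,4}/\bar\delta^2\}$, the following holds with probability at least $1-5e^{-p}$. The equation $\hat f(\hat c)=1$ has a solution in $[0,\bar c]$, and for every such solution
\begin{equation}\label{eq:main}
\|\sls-\pop\|_\infty\le(1+M)\frac{\eta_1}{p}+\eta_2\sqrt{\frac p{|S|}},
\end{equation}
where
\[
\eta_1=8k\bar c\kappa^3\rho\|\Sigma^{1/2}\|_\infty(\tau/r)^2,
\qquad
\eta_2=\eta\bar c\big(\lambda_{\min}^{-1/2}+\upsilon^{-1}k\bar c\|\ols\|_\infty\big).
\]
\end{theorem}

For comparison, the bound printed in \cite[Theorem 5.4]{EBD16}, for sufficiently large $n$ and $|S|$, is
\begin{equation}\label{eq:printed}
\frac{\eta'\eta_1}{8p}
+\eta'\bar c\Big(\lambda_{\min}^{-1/2}+\upsilon^{-1}\|\ols\|_\infty\max\{b+k/\tilde\mu,\,k\bar c\kappa\}\Big)
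\sqrt{\frac p{\min\{n/\log n,|S|\}}}.
\end{equation}
Here $\eta'$ depends only on $\kappa$ and $\gamma$, the number $b$ bounds $|\Psi''|$, and $\tilde\mu=\E\|w\|_2/\sqrt p$. Our second term is at most the second term of \eqref{eq:printed} once $\eta'\ge\sqrt2\,\eta$. The first terms compare as follows.
\begin{itemize}
\item In all cases, $M\le\max\{k\tau\|\Sigma^{1/2}\|_\infty/\upsilon,\ 3+1/\bar\delta\}$. This involves only constants from the original statement, so Theorem \ref{thm:main} gives the rate \eqref{eq:rate} in its full generality.
\item If $c_\Psi=c_*$, as the original proof presumes, then $M=0$ and \eqref{eq:printed} follows exactly as printed.
\item The printed bound also follows when $c_\Psi>0$ and $\bar\delta\sqrt p\ge b\,c_\Psi\max\{1,k\|\theta\|_2/\upsilon\}$. Indeed, $b\bar c\ge f(\bar c)>\bar\delta\sqrt p$, so $c_\Psi\le\bar c$ and $M\le1$. This covers all large $p$ when the other quantities in the condition are held fixed.
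\end{itemize}

\section{The correction factor cannot be dropped}\label{sec:examples}

The next result, proved in Appendix \ref{app:examples}, gives an example for each of the last two cases of \eqref{eq:M}. It plays no part in the proof of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:examples}
There is an absolute constant $\alpha>0$ such that, for every large $p$, there are two problems satisfying {\rm(A1)--(A4)} with
\[
\Sigma=I,\quad r=\kappa=1,\quad\gamma=10,\quad k\le20,\quad|\Psi''|\le21,\quad\tau\le10,\quad\bar c\le1,
\]
and with the following respective properties:
\begin{itemize}
\item[\rm(i)] $x$ is Gaussian, $c_\Psi>\bar c$, and $\|c_*\ols-\pop\|_\infty\ge p^{-1/2}$;
\item[\rm(ii)] $x$ is uniform on $\{-1,1\}^p$, $0<c_\Psi<\bar c$, and $\|c_*\ols-\pop\|_\infty\ge\alpha p^{-5/6}$.
\end{itemize}
\end{proposition}

To see the conflict with \eqref{eq:printed}, fix a large $p$, take $S=[n]$, and let $n\to\infty$. The bound \eqref{eq:printed} tends to at most an absolute constant times $1/p$. On the other hand, Proposition \ref{prop:sample} and \eqref{eq:slope} place $\sls$ within $o(1)$ of $c_*\ols$ with probability at least $1-5e^{-p}$. On that event the error exceeds \eqref{eq:printed} for all large $n$.

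In both examples $\bar\delta$ has order $p^{-1/2}$, and in the second $\upsilon=1/p$. The printed statement allows this, because its coefficient of $1/p$ involves neither parameter.

\section{Discussion}\label{sec:discussion}

The error bound for SLS requires only a Taylor expansion, a moment bound for scalar averages, and the concentration of a sample second moment matrix. The last of these is already needed to analyze least squares, so the nonlinearity brings no further high-dimensional difficulty.

Both counterexamples use a nonconvex $\Psi$, which \cite{EBD16} permits. We have not determined whether $M$ can be replaced by a function of $\kappa$ and $\gamma$ alone when $\Psi$ is convex.

\appendix

\section{Proof of Main Results}\label{app:main}

We use two textbook concentration inequalities, stated in Appendix \ref{app:aux}, and no result of \cite{EBD16}.

\begin{proof}[Proof of Theorem \ref{thm:population}]
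By Proposition \ref{prop:taylor},
\[
\|\ols-a\pop\|_\infty=\|\Sigma^{-1/2}(\zeta-a\theta)\|_\infty
\le L\|\Sigma^{-1/2}\|_\infty\|\theta\|_\infty^2
\le L\rho\|\Sigma^{1/2}\|_\infty\|\pop\|_\infty^2,
\]
and $\|\pop\|_\infty^2=(\tau/r)^2/p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sample}]
Condition on $S$. In this proof, $\lesssim$ hides factors depending only on $\kappa$ and $\gamma$. Put
\[
z_i=\Sigma^{-1/2}x_i,\qquad G_T=\frac1{|T|}\sum_{i\in T}z_iz_i^T,\qquad v=\frac1n\sum_{i=1}^nz_iy_i,\qquad\hat\zeta=\Sigma^{1/2}\hols=G_S^{-1}v.
\]
Apply Lemma \ref{lem:matrix} to $z_i$, $i\in S$, and to the vectors $(z_i,y_i)\in\R^{p+1}$, $i\in[n]$, whose sub-Gaussian norm is at most $\kappa+\gamma$. Reading off blocks, we have with probability at least $1-4e^{-p}$
\[
\|G_S-I\|_2+\|G_{[n]}-I\|_2+\|v-\zeta\|_2\lesssim\epsilon.
\]
Work on this event, with $C$ so large that the left side is at most $1/2$. Since $\|\zeta\|_2^2=\E[y\ip{w,\zeta}]\le\sqrt2\gamma\|\zeta\|_2$, we have $\|\zeta\|_2\lesssim1$. The first claim follows:
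\[
\|\hat\zeta-\zeta\|_2=\big\|G_S^{-1}\{v-\zeta+(I-G_S)\zeta\}\big\|_2\lesssim\epsilon.
\]

Next, let $\xi_i=\ip{z_i,\zeta}$ and $H(c)=\frac1n\sum_i\Psi''(c\xi_i)-\E\,\Psi''(c\xi_1)$. For $0\le c\le\bar c$, the Lipschitz condition and Cauchy--Schwarz give
\begin{equation}\label{eq:split}
\begin{aligned}
|\hat f(c)-f(c)|
&\le\frac{k\bar c^{\,2}}n\sum_{i=1}^n|\ip{z_i,\hat\zeta-\zeta}|+\bar c\,|H(c)|\\
&\le k\bar c^{\,2}\|G_{[n]}\|_2^{1/2}\|\hat\zeta-\zeta\|_2+\bar c\,|H(c)|
\ \lesssim\ k\bar c^{\,2}\epsilon+\bar c\,|H(c)|.
\end{aligned}
\end{equation}
Being Lipschitz, $\Psi''$ is an indefinite integral of a Borel function $g$ with $|g|\le k$. By Fubini's theorem,
\[
H(c)=\int_0^ch(t)\,dt,\qquad h(t)=\frac1n\sum_{i=1}^n\xi_ig(t\xi_i)-\E[\xi_1g(t\xi_1)].
\]
For fixed $t$, the summands are i.i.d.\ with sub-Gaussian norm at most $k\kappa\|\zeta\|_2\lesssim k$. Minkowski's integral inequality and Lemma \ref{lem:scalar} with $q=p$ yield
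\[
\Big\|\sup_{0\le c\le\bar c}|H(c)|\Big\|_{L^p}\le\int_0^{\bar c}\|h(t)\|_{L^p}\,dt\lesssim k\bar c\sqrt{p/n}\le k\bar c\,\epsilon.
\]
By Markov's inequality, the supremum exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. Inserting this in \eqref{eq:split} proves the second claim.
\end{proof}

The next lemma is the step missing from the original argument. It is not needed when $c_\Psi=c_*$.

\begin{lemma}\label{lem:scales}
Assume {\rm(A1)}, {\rm(A2)} and {\rm(A4)}, and put $u=\bar cL\|\theta\|_\infty$. Then $|c_*a-1|\le Mu$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:scales}]
The claim is trivial if $c_\Psi=c_*$. Proposition \ref{prop:taylor} gives $\|\zeta-a\theta\|_2\le L\|\theta\|_\infty\|\theta\|_2$, so for $0\le c\le\bar c$,
\begin{equation}\label{eq:compare}
|f(c)-ca|\le kc\,\E|\ip{w,c\zeta-\theta}|\le kc\|\theta\|_2\big(|ca-1|+cu/\bar c\big).
\end{equation}

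\emph{Case 1: $c_\Psi\in(0,\bar c]$.} Taking $c=c_\Psi$ in \eqref{eq:slope} and \eqref{eq:compare} gives $\upsilon|c_*-c_\Psi|\le kc_\Psi^2\|\theta\|_2u/\bar c$. Divide by $\upsilon c_\Psi$.

\emph{Case 2: $c_\Psi\notin(0,\bar c]$, that is, $\bar ca<1$.} By \eqref{eq:optimal} and (A2),
\[
-a\le\E[(w_1^2-1)\Psi''(W)]=\E\big[(w_1^2-1)\{\Psi''(W)-\Psi''(W_1)\}\big]
\le k|\theta_1|\,\E|w_1^3-w_1|\le u/\bar c,
\]
where the last step uses $|t^3-t|\le|t|^3+\frac12$ and \eqref{eq:L}. Thus $|ca-1|\le1+u$ on $[0,\bar c]$. Now (A4) and \eqref{eq:compare}, with $\|\theta\|_2\le\sqrt p\|\theta\|_\infty$ and $k\le L/2$, give
\[
\bar\delta\sqrt p<f(\bar c)-\bar ca\le\tfrac12\sqrt p\,u(1+2u).
\]
Hence $u>1/2$ or $u>\bar\delta$. In either event $|c_*a-1|\le1+u\le(3+1/\bar\delta)u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\eta=C^2$ and work on the event of Proposition \ref{prop:sample}. The condition on $|S|$ gives $Ck\bar c^{\,2}\epsilon\le\bar\delta\sqrt p$, so $\hat f(\bar c)>1$. Since $\hat f$ is continuous and $\hat f(0)=0$, a solution $\hat c$ exists. By \eqref{eq:slope}, every solution in $[0,\bar c]$ satisfies
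\[
\upsilon|\hat c-c_*|\le|f(\hat c)-\hat f(\hat c)|\le Ck\bar c^{\,2}\epsilon.
\]
Now write
\[
\sls-\pop=\hat c(\hols-\ols)+(\hat c-c_*)\ols+c_*(\ols-a\pop)+(c_*a-1)\pop.
\]
In sup-norm, the first two terms are at most $C\bar c\lambda_{\min}^{-1/2}\epsilon$ and $C\upsilon^{-1}k\bar c^{\,2}\|\ols\|_\infty\epsilon$, whose sum is at most $\eta_2\epsilon$. The third is at most $\eta_1/p$ by Theorem \ref{thm:population}. By Lemma \ref{lem:scales}, the fourth is at most $M\bar cL\|\Sigma^{1/2}\|_\infty\|\pop\|_\infty^2\le M\eta_1/p$.
\end{proof}

\section{Counterexamples}\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
Let $\mathbf e=p^{-1/2}(1,\dots,1)^T$. For $A\in(0,20]$ and $s\in(0,10]$ chosen below, take
\[
\Psi(t)=\tfrac12t^2-A\cos t,\qquad y=s\ip{x,\mathbf e}.
\]
Both designs have independent standardized coordinates and sub-Gaussian norm at most $1$. Thus (A1), (A3) and the moment conditions in (A2) hold, with $k=A$. We have $\ols=s\mathbf e$, and the risk differs by a constant from the coercive function
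\[
Q(\beta)=\tfrac12\|\beta-s\mathbf e\|_2^2-A\,\E\cos\ip{x,\beta}.
\]
Below, $\pop$ is any minimizer of $Q$.

\medskip\noindent
(i) Take $A=20$ and $s=10$. Here $\E\cos\ip{x,\beta}=e^{-\|\beta\|_2^2/2}$. Minimizing over each sphere about the origin shows that $\pop=\tau\mathbf e$. Since $Q(t\mathbf e)$ increases for $t\ge10$, we have $\tau\le10$. Since $Q(10\mathbf e)<0$ and $Q(t\mathbf e)\ge32-20$ on $[0,2]$, we have $\tau>2$.

The function $f(c)=c(1+20e^{-50c^2})$ satisfies $f'\ge1$ on $[0,1/10]$ and $f(1/10)>1.3$. So (A4) holds with $\bar c=1/10$, $\upsilon=1$ and $\bar\delta=0.3/\sqrt p$. Finally, $c_\Psi>(1+20e^{-2})^{-1}>\bar c$, and
\[
\|c_*\ols-\pop\|_\infty=(\tau-10c_*)/\sqrt p>p^{-1/2}.
\]

\medskip\noindent
(ii) We tune $A$ and $s$ so that $f$ is almost flat at $c_*$. Let $\phi_p(t)=\cos^p(t/\sqrt p)$ and $g_p(t)=t\phi_p(t)$. These entire functions converge locally uniformly on $\mathbb C$, hence with all derivatives, to $e^{-t^2/2}$ and $te^{-t^2/2}$. The derivative of the latter has a unique minimum on $[0,3]$, at $\sqrt3$, with value $-2e^{-3/2}$. Let $t_p$ minimize $g_p'$ on $[0,3]$, and set
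\[
A=-\frac{1-1/p}{g_p'(t_p)},\qquad F(t)=t+Ag_p(t),\qquad s=F(t_p).
\]
Then $t_p\to\sqrt3$, $A\to e^{3/2}/2$ and $s\to3\sqrt3/2<3$. For large $p$,
\begin{equation}\label{eq:flat}
F'(t_p)=1/p,\qquad F''(t_p)=0,\qquad F'\ge1/p\ \text{ and }\ |F'''|\le B\ \text{ on }[0,3],
\end{equation}
with $B$ an absolute constant. Since $f(c)=F(sc)/s$ and $f(1)=1+A\phi_p(s)$, assumption (A4) holds with $\bar c=1$, $\upsilon=1/p$ and $\bar\delta=A\phi_p(s)/(2\sqrt p)$. Moreover $c_*=t_p/s$.

We now locate $\pop$, using $\E\cos\ip{x,\beta}=\prod_j\cos\beta_j$. Take $p$ so large that $s/\sqrt p\le\pi/4$. Replacing each $\beta_j$ by its distance to $\pi\mathbb Z$ turns the product into its absolute value. It also fixes coordinates in $[0,\pi/2]$ and moves all others strictly closer to $s/\sqrt p$. Hence $\pop\in[0,\pi/2]^p$. The product $P=\prod_j\cos\pop_j$ is positive, because $Q(\pop)\le Q(s\mathbf e)<0$. Stationarity reads
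\[
\pop_j+AP\tan\pop_j=s/\sqrt p\qquad\text{for all }j.
\]
As $t\mapsto t+AP\tan t$ is strictly increasing on $[0,\pi/2)$, all coordinates are equal. So $\pop=\tau\mathbf e$, where $0<\tau<s$ and
\[
s=\tau+A\phi_p(\tau)\sqrt p\,\tan(\tau/\sqrt p).
\]
In particular, $c_\Psi=(1+A\phi_p(\tau))^{-1}\in(0,1)$.

On $[0,\pi/4]$ we have $t+t^3/3\le\tan t\le2t$. The upper bound gives $\tau\ge s/(1+2A)$, and the lower bound then gives
\[
F(t_p)-F(\tau)=A\phi_p(\tau)\big(\sqrt p\,\tan(\tau/\sqrt p)-\tau\big)
\ge\frac{A\phi_p(3)\tau^3}{3p}\ge\frac{\alpha_0}p
\]
for an absolute constant $\alpha_0>0$. Thus $d=t_p-\tau$ is positive, and Taylor's formula with \eqref{eq:flat} yields $\alpha_0/p\le d/p+Bd^3/6$. It follows that $d\ge\alpha p^{-1/3}$ for an absolute constant $\alpha>0$. Therefore $\|c_*\ols-\pop\|_\infty=d/\sqrt p\ge\alpha p^{-5/6}$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[{\cite[Lemma 5.9 and Remark 5.18]{Ver12}}]\label{lem:scalar}
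There is an absolute constant $C_0$ such that, for i.i.d.\ real sub-Gaussian variables $X_1,\dots,X_n$ and every $q\ge1$,
\[
\Big\|\frac1n\sum_{i=1}^nX_i-\E X_1\Big\|_{L^q}\le C_0\|X_1\|_{\psi_2}\sqrt{q/n}.
\]
\end{lemma}

\begin{lemma}[{\cite[Theorem 5.39 and Remark 5.40]{Ver12}}]\label{lem:matrix}
Let $X_1,\dots,X_N$ be i.i.d.\ vectors in $\R^d$, not necessarily centered, with $\|X_1\|_{\psi_2}\le K$ and $N\ge d$. There is a constant $C_K$, depending only on $K$, such that with probability at least $1-2e^{-d}$,
\[
\Big\|\frac1N\sum_{i=1}^NX_iX_i^T-\E[X_1X_1^T]\Big\|_2\le C_K\sqrt{d/N}.
\]
\end{lemma}

\end{document}
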